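\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{Understanding Self-Paced Curriculum Learning\\ through Effective Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-paced learning (SPL) trains a model on easy samples before hard ones. It is
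known to minimize a latent concave objective, obtained by integrating the weight
function up to each loss. For self-paced curriculum learning (SPCL), the concave
conjugacy theory of Liu et al.\ replaces this formula by a sup-convolution, which
requires a convex curriculum. This paper determines all curricula, convex or not,
for which the integral formula itself holds, with the losses replaced by effective
losses that depend on neither the age nor the regularizer. They are the Lov\'asz
extensions of the set functions that we call nested. Besides the classical
submodular case, they include non-convex mastery, quota, diversity and matroid
curricula. The converse needs only one regularizer: if the SPCL weights follow an
SPL trajectory for a single finite, decreasing, strictly convex regularizer, then
the equivalence holds for every symmetric convex one. We also prove that a convex
curriculum keeps the weights increasing with age, for all regularizers, exactly
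when it is submodular.
\end{abstract}

\section{Introduction}

Curriculum learning \cite{Bengio} and self-paced learning (SPL) \cite{Kumar} both
present training samples from easy to hard. In the former a teacher supplies the
order. In the latter the learner weights each sample according to its current loss,
and an age parameter controls how large a loss is tolerated. Self-paced curriculum
learning (SPCL) \cite{SPCL} joins the two by letting the teacher constrain the
weights. These ideas have since been combined with diversity rewards \cite{SPLD} and
carried over to reinforcement learning \cite{Klink}.

The theory of SPL centres on its latent objective. Meng et al.\ \cite{Meng} found it
through a majorization--minimization argument. Its relation to robust losses
\cite{Fan}, convergence to its critical points \cite{Ma} and the path of solutions in
the age \cite{Qu} have also been studied. Liu et al.\ \cite{Liu} derived it from
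concave conjugacy. Their Model Equivalence theorem says that, for a strictly convex
regularizer with weight function $v(\lambda,\cdot)$, a sample of loss $l$ contributes
$\int_0^l v(\lambda,s)\,ds$, up to a constant. For a convex curriculum region $\Psi$
they showed that the latent objective $F$ becomes the sup-convolution
$F\oplus\delta^*(\cdot|\Psi)$ of $F$ with the concave support function of $\Psi$.
They evaluated it for one linear constraint and for groups of equal weights.

More follows from work outside SPL. Under order constraints, a symmetric separable
convex problem reduces to isotonic regression \cite{BB,BBBB,JMZ}. The reduction
extends to the Lov\'asz extension of any submodular function \cite{Fujishige,CD},
\cite[Chapter 8]{Bach}. There are converses too. A compact convex set has, after
every shift, a point minimizing $\sum_i\varphi(x_i)$ for all convex $\varphi$ at once
if and only if it is a base polyhedron \cite{KS,KSS}; see also \cite{SU}. By duality,
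these converses concern curricula that are convex and positively homogeneous.

However, many natural teaching rules are not convex. Examples are ``open a stage
once any $k$ samples of the previous stage are learned'' and ``use at most $k$
samples from each source''. For such rules the sup-convolution formula can be false
(Section~\ref{sec:count}), and the results above do not apply. Nor do they say what
can be inferred from the single regularizer that one actually runs.

This paper makes three contributions. Firstly, we extend the Model Equivalence
theorem to a class of curricula that strictly contains the submodular one, for all
symmetric convex regularizers, separable or not. Secondly, we prove that no other
curriculum has this property. This converse is the main work. It assumes neither
convexity nor homogeneity, and it uses only one regularizer. Thirdly, we determine
the convex curricula under which the weights always increase with age, as the axioms
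of SPL demand.

Section~\ref{sec:prelim} collects the background. Section~\ref{sec:main} states the
main theorems, and Section~\ref{sec:design} uses them to design curricula. The longer
proofs are in the appendices.

\section{Related contents on set functions and regularizers}\label{sec:prelim}

Vectors are bold, $N=\{1,\dots,n\}$, and $\succeq$ is the coordinatewise order, with
minimum $\wedge$ and maximum $\vee$. We write $\bl(S)=\sum_{i\in S}l_i$, and $\one_S$
for the indicator vector of $S$. Scalar functions act on vectors coordinatewise, and
$0\cdot\infty=0$. We abbreviate lower semi-continuous to lsc.

\subsection{Set functions}

A function $h$ with values in $(-\infty,\infty]$ is \emph{submodular} if
$h(\bx\wedge\by)+h(\bx\vee\by)\le h(\bx)+h(\by)$ for all $\bx,\by$. For set functions
one reads $\cap$ and $\cup$.

\begin{definition}[Lov\'asz Extension \cite{Lovasz}]
For $\rho:2^N\to(-\infty,\infty]$ with $\rho(\emptyset)=0$, put
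\[
\hat\rho(\bv)=\int_0^1\rho(\{i:v_i>t\})\,dt,\qquad \bv\in[0,1]^n .
\]
The sets $\{i:v_i>t\}$, $0<t<1$, are the \emph{level sets} of $\bv$.
\end{definition}

The function $\hat\rho$ is lsc by Fatou's lemma. It need not be convex.

\begin{definition}[Nested Set Function]
For $\bc\in\R^n$ let $D_\rho(\bc)$ be the family of sets minimizing
$\bc(S)+\rho(S)$. A pair of distinct sets is an \emph{edge} if it equals
$D_\rho(\bc)$ for some $\bc$. We call $\rho$ \emph{nested} if every edge $\{A,B\}$
with $|A|<|B|$ satisfies $A\subset B$.
\end{definition}

Nothing is required of edges between sets of equal size. The idea of classifying set
functions by their edges is that of the demand types of Baldwin and Klemperer
\cite{BK}. The well-layered maps of \cite{DT} are a related class.

\subsection{Soft and hard regularizers}

\begin{definition}[Soft Regularizer]
A \emph{soft regularizer} is a function $r(v)=\int_v^1\phi(t)\,dt$ on $[0,1]$, where
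$\phi:(0,1)\to(0,\infty)$ is strictly decreasing and integrable. Its \emph{weight
function} $w(x)$ is the length of $\{t\in(0,1):\phi(t)>x\}$.
\end{definition}

These are the continuous, decreasing, strictly convex functions with $r(1)=0$.
Examples are $(1-v)^2/2$ and $v\log v-v+1$. The function $w$ is nonincreasing, equals
$1$ on $(-\infty,0]$, and tends to $1$ at $0^+$ and to $0$ at $\infty$. The
\emph{hard regularizer} is $1-v$.

\begin{property}[Layer Formula]\label{p:layer}
For $x\in(-\infty,\infty]$ and $\lambda>0$,
\[
F_\lambda(x):=\min_{v\in[0,1]}\{xv+\lambda r(v)\}
=\int_0^1\min\{x,\lambda\phi(t)\}\,dt=\int_0^x w(s/\lambda)\,ds,
\]
and the only minimizer is $w(x/\lambda)$.
\end{property}

This follows from $xv+\lambda r(v)=\int_0^v x\,dt+\int_v^1\lambda\phi(t)\,dt$ and
Fubini's theorem. Layer decompositions of this kind are standard \cite{CD,Bach,JMZ}.

\subsection{Limits and derivatives}

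\begin{property}[Monotone Limit]\label{p:limit}
If $g_1\le g_2\le\cdots$ are lsc functions from $[0,1]^n$ to $(-\infty,\infty]$, then
$\min g_k$ increases to $\min\sup_k g_k$.
\end{property}

Indeed, if all the minima are at most $a$, the nonempty nested compact sets
$\{g_k\le a\}$ have a common point.

\begin{property}[Proximal Map \cite{Moreau,RW}]\label{p:prox}
Let $C$ be proper, lsc and convex on $\R^n$, and let $\gamma>0$. The minimum
$C_\gamma(\bz)=\min_{\bx}\{C(\bx)+\|\bx-\bz\|^2/(2\gamma)\}$ is attained at a unique
point $\bx=P_\gamma(\bz)$, characterized by $\bz-\bx\in\gamma\,\partial C(\bx)$. The
map $P_\gamma$ is Lipschitz and is the gradient of a convex function. Moreover
$\nabla C_\gamma(\bz)=(\bz-P_\gamma(\bz))/\gamma$, and $C_\gamma\uparrow C$ pointwise
as $\gamma\downarrow0$.
\end{property}

We also use two standard facts. A finite concave function on an open interval is an
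indefinite integral of any selection of its supergradients. A Lipschitz function is
differentiable almost everywhere, and its gradient vanishes almost everywhere on its
zero set \cite{EG}.

\section{Model equivalence theory for SPCL}\label{sec:main}

\subsection{SPCL regime}

Let $\bl(f)$ be the vector of losses of a decision function $f\in\mathcal F$. SPCL
solves
\[
\inf_{f\in\mathcal F,\ \bv\in[0,1]^n}\
\langle\bv,\bl(f)\rangle+R(\bv)+C(\bv)+R_{\mathcal F}(f).
\]
Here $R_{\mathcal F}$ regularizes the model, and $R:[0,1]^n\to(-\infty,\infty]$ is
the self-paced regularizer, which may depend on the age in any way. We call $R$
\emph{symmetric} if it is invariant under permutations of the samples.

\begin{definition}[Curriculum]
A \emph{curriculum} is an lsc function $C:[0,1]^n\to(-\infty,\infty]$ with
$C(\zero)=0$. A \emph{curriculum region} is a closed set $\Psi\subset[0,1]^n$
containing $\zero$. It is identified with the curriculum equal to $0$ on $\Psi$ and
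to $\infty$ elsewhere.
\end{definition}

The condition at $\zero$ allows the learner to start with no samples. Eliminating
$\bv$ turns SPCL into the minimization of $F_R^C(\bl(f))+R_{\mathcal F}(f)$, where
the \emph{latent objective} is
\[
F_R^C(\bl)=\inf_{\bv\in[0,1]^n}\{\langle\bv,\bl\rangle+R(\bv)+C(\bv)\}.
\]
Plain SPL has the latent objective $F_R=F_R^0$. An infinite loss is allowed, and
forces the corresponding weight to be zero. For a given $C$ and a given soft
regularizer $r$, we write $\Phi_\lambda$ for $F_R^C$ with $R=\lambda\sum_i r(v_i)$,
and $H_\lambda$ for $F_R^C$ with $R=\lambda\sum_i(1-v_i)$.

\subsection{Model equivalence}

We first construct the quantities that will replace the losses.

\begin{lemma}[Chain]\label{l:chain}
Let $\rho$ be nested, let $\bl\in\R^n$, and put $\sigma(S)=\bl(S)+\rho(S)$. Let
$\Gamma$ be the lower convex hull of the planar points $(|S|,\sigma(S))$ with
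$\rho(S)<\infty$. Then the vertices of $\Gamma$ are the points of a chain
$\emptyset=S_0\subset S_1\subset\dots\subset S_p$.
\end{lemma}

For such a chain, the \emph{effective losses} are
\begin{equation}\label{e:T}
T_i(\bl)=\frac{\sigma(S_j)-\sigma(S_{j-1})}{|S_j|-|S_{j-1}|}
\quad\text{for } i\in S_j\setminus S_{j-1},\qquad
T_i(\bl)=\infty\quad\text{for } i\notin S_p .
\end{equation}

\begin{theorem}[Model Equivalence for SPCL]\label{t:main}
Let $C$ be a curriculum, and fix any one soft regularizer $r$. The following are
equivalent. In each statement $\bT$ ranges over $(-\infty,\infty]^n$.
\begin{enumerate}
\item[(a)] For every $\bl\in\R^n$ there is $\bT$ such that
\[
F_R^C(\bl)=F_R(\bT)\quad\text{for every symmetric convex }R,
\]
and the two problems have a common optimal weight vector whenever the second
infimum is attained.
\item[(b)] For every $\bl\in(0,\infty)^n$ there is $\bT$ such that $w(\bT/\lambda)$
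is an optimal weight vector for $\Phi_\lambda(\bl)$ at every age $\lambda>0$.
\item[(c)] For every $\bl\in(0,\infty)^n$ there are $\bT$ and $\kappa\in\R$ such
that, at every age $\lambda>0$,
\[
\Phi_\lambda(\bl)=\kappa+\sum_i F_\lambda(T_i),\qquad
H_\lambda(\bl)=\kappa+\sum_i\min\{T_i,\lambda\}.
\]
\item[(d)] $C=\hat\rho$ for a nested set function $\rho$.
\end{enumerate}
When they hold, $\bT$ can be taken from \eqref{e:T}.
\end{theorem}

Appendix~\ref{a:suff} proves Lemma~\ref{l:chain} and the sufficiency of (d).
Appendix~\ref{a:nec} proves its necessity.

To compare with \cite{Liu}, take $R=\sum_iR_{SP}(v_i,\lambda)$ with
$R_{SP}(\cdot,\lambda)$ proper, lsc and convex. Let $v(\lambda,s)$ be any minimizer
of $sv+R_{SP}(v,\lambda)$ on $[0,1]$. It is a supergradient in $s$ of the minimum
value. So (a), with Property~\ref{p:limit} when $T_i=\infty$, gives
\begin{equation}\label{e:integral}
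F_R^C(\bl)=\sum_{i=1}^n\int_0^{T_i(\bl)}v(\lambda,s)\,ds+n\min_vR_{SP}(v,\lambda).
\end{equation}
For $C=0$ we have $\bT=\bl$, and \eqref{e:integral} is the Model Equivalence theorem
of \cite{Liu}. In general the curriculum determines $\bT$, and the regularizer
determines the concave penalty applied to $\bT$. One computation of $\bT$ gives the
weight update for all ages and all regularizers.

\subsection{Convex curricula}

\begin{corollary}\label{c:convex}
A convex curriculum satisfies the conditions of Theorem~\ref{t:main} if and only if
it is the Lov\'asz extension of a submodular set function. A convex curriculum region
satisfies them if and only if it is cut out of $[0,1]^n$ by constraints of the forms
$v_i\ge v_j$ and $v_j=0$.
\end{corollary}

\begin{proof}
If $\hat\rho$ is convex, evaluating it at $(\one_A+\one_B)/2$ shows that $\rho$ is
submodular, as in \cite{Lovasz}. Conversely, if $\rho$ is submodular, each
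$D_\rho(\bc)$ is closed under intersection, so $\rho$ is nested.

Let $\Psi$ be a convex region satisfying (d). The family
$\mathcal L=\{S:\rho(S)=0\}$ is closed under union and intersection, and $\Psi$
consists of the vectors whose level sets lie in $\mathcal L$. If no member of
$\mathcal L$ contains $j$, impose $v_j=0$. Otherwise impose $v_i\ge v_j$ for all $i$
in the least member containing $j$. These constraints describe $\Psi$. Conversely,
such constraints hold for $\bv$ exactly when they hold for the indicators of its
level sets, and the sets satisfying them are closed under union and intersection.
\end{proof}

The sufficiency in this corollary is the classical result recalled in the
introduction. For a partial order, \eqref{e:T} is the minimum lower sets construction
of the isotonic regression of $\bl$ \cite{BBBB}. For groups, it replaces each loss by
its group mean. This recovers the partial order and group examples of \cite{Liu}.

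\subsection{On the hypotheses}

Condition (b) uses one regularizer and condition (c) uses two. Neither identity in
(c) can be omitted. For $n=1$ and $C(v)=v(1-v)$ we have
$H_\lambda(l)=\min\{l,\lambda\}$, although (d) fails.

For the other identity take $r(v)=(1-v)^2/2$ and $n=10$. Let five samples share a
weight $a$, let the other five share a weight $b$, and require $b\le2a$. This convex
region contains $(a,b)=(\frac12,1)$ but not $(0,1)$, so (d) fails. Let $p,q>0$ be the
mean losses of the two groups. If $p\le q$, then
$\Phi_\lambda=5F_\lambda(p)+5F_\lambda(q)$. If $p>q$, the optimum is
$(1-p/\lambda,1-q/\lambda)$ for $\lambda\ge2p-q$. At smaller ages it is $(a,2a)$ with
$a=\frac15\max\{3-(p+2q)/\lambda,0\}$. Substitution gives
\[
\Phi_\lambda=F_\lambda(2p-q)+9F_\lambda\Big(\frac{p+2q}{3}\Big)
\qquad\text{for all }\lambda>0 .
\]
So the first identity in (c) holds. The weights of one regularizer force (d), but its
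optimal values need not.

\subsection{On age parameter}

The axioms of SPL ask that, at fixed losses, every weight increase with the age. The
weights $w(\bT/\lambda)$ of Theorem~\ref{t:main} do so. Among convex curricula we can
say exactly which ones respect this axiom. For them the optimal weight vector of a
soft regularizer is unique.

\begin{theorem}[Age Monotonicity]\label{t:age}
For a convex curriculum $C$ the following are equivalent.
\begin{enumerate}
\item[(i)] For every soft regularizer and every $\bl\in(0,\infty)^n$, each optimal
weight is nondecreasing in $\lambda$.
\item[(ii)] $C$ is submodular on $[0,1]^n$.
\end{enumerate}
In that case each weight is also nonincreasing in every loss. In particular, a convex
region satisfies (i) if and only if it is closed under $\wedge$ and $\vee$.
\end{theorem}

The proof is in Appendix~\ref{a:age}. That (ii) implies (i) is an instance of
Topkis's theorem \cite{Topkis}. Earlier converses vary the feasible set \cite{MS} or
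the whole vector being projected \cite{NO}. In (i) only one scalar moves, and all
samples share the regularizer.

For an example of failure take $\Psi=\{\bv\in[0,1]^3:v_3\le v_1+v_2\}$,
$r(v)=(1-v)^2/2$ and $\bl=(7,2,1)$. The optimal weights are $(1,16,17)/21$ at
$\lambda=7$ and $(1,6,7)/8$ at $\lambda=8$, so the second weight decreases. Since
$\zero,\one\in\Psi$, the assertion on age in the SP-regularizer Simplification
theorem of \cite{Liu} does not extend to general non-separable regularizers.

\section{Two methods for designing a non-convex curriculum}\label{sec:design}

By Theorem~\ref{t:main}, it is enough to design a nested set function.

\subsection{Counting curriculum}\label{sec:count}

\begin{theorem}\label{t:count}
Let $N_1,\dots,N_q$ partition $N$. Let $h$ be submodular on
$\prod_j\{0,\dots,|N_j|\}$, with values in $(-\infty,\infty]$ and $h(\zero)=0$. Then
$\rho(S)=h(|S\cap N_1|,\dots,|S\cap N_q|)$ is nested.
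\end{theorem}

\begin{proof}
Let $D_\rho(\bc)=\{A,B\}$ with $|A|<|B|$. List each $N_j$ in increasing order of
$c_i$, breaking ties in a fixed way. Replacing every $A\cap N_j$ by the initial
segment of the same size gives a minimizer of size $|A|$, which must be $A$. The same
holds for $B$. Hence the count vectors of $A\cap B$ and $A\cup B$ are the minimum and
maximum of those of $A$ and $B$. By submodularity $A\cap B$ is a minimizer, so
$A\cap B=A$.
\end{proof}

No concavity in the individual counts $a_j=|S\cap N_j|$ is needed, so $\rho$ need not
be submodular. Each of the following rules gives a submodular $h$, and so does any
sum of them.
\begin{itemize}
\item \emph{Mastery.} Require $a_j\ge k_j$ whenever $a_{j+1}\ge1$, where
$1\le k_j\le|N_j|$. Then no weight in stage $N_{j+1}$ may exceed the $k_j$-th largest
weight in stage $N_j$.
\item \emph{Quota.} Require $a_j\le b_j$. Then at most $b_j$ samples of $N_j$ have
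positive weight.
\item \emph{Diversity.} Add $-\beta\sum_j\sqrt{a_j}$. On binary weights this is the
reward of \cite{SPLD}. By Theorem~\ref{t:main}, its Lov\'asz extension is its only lsc
extension to fractional weights for which the model equivalence holds.
\end{itemize}

For the mastery rule $\bT$ is easy to compute. Sort each stage by loss to form a
path, and attach the first sample of $N_{j+1}$ to the $k_j$-th sample of $N_j$. For
each size, $\sigma$ is minimized by a union of initial segments, and the feasible
unions are the lower sets of this rooted tree. So $\bT$ is the isotonic regression of
$\bl$ on the tree.

For instance, take $\Psi=\{\bv\in[0,1]^3:v_3\le\max(v_1,v_2)\}$, $r(v)=(1-v)^2/2$,
$\lambda=1$ and $\bl=(\frac12,\frac12,0)$. Then $\bT=(\frac14,\frac12,\frac14)$, and
the latent objective is $13/16$. The sup-convolution of \cite{Liu} depends only on
the convex hull of $\Psi$. That hull contains the unconstrained optimum
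$(\frac12,\frac12,1)$, so the sup-convolution equals $3/4$.

\subsection{Matroid curriculum}

The second method starts from a matroid on $N$ and admits the weight vectors whose
support is independent. This covers hierarchical quotas, such as limits per class,
per source within a class, and in total. Here $\rho$ is $0$ on independent sets and
$\infty$ elsewhere.

Let $\{A,B\}$ be an edge with $|A|<|B|$. Choose $i\in B\setminus A$ with $A\cup\{i\}$
independent. The independent sets $A\cup\{i\}$ and $B\setminus\{i\}$ have the same
total cost as $A$ and $B$, so both are minimizers. Hence $B=A\cup\{i\}$, and $\rho$ is
nested. By the greedy algorithm, \eqref{e:integral} holds with $T_i=l_i$ on a basis of
least total loss and $T_i=\infty$ elsewhere.

\section{Conclusion}

SPCL is plain SPL on effective losses exactly when the curriculum is the Lov\'asz
extension of a nested set function, and the weights of any one soft regularizer
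decide whether this is so. This yields explicit latent objectives for non-convex
curricula to which the sup-convolution formula does not apply. For convex curricula,
the weaker requirement that weights grow with age is equivalent to submodularity. We
have treated regularizers that are symmetric in the samples, and we have not
characterized age monotonicity for non-convex curricula.

\appendix

\section{Proof of Lemma~\ref{l:chain} and of sufficiency}\label{a:suff}

\begin{proof}[Proof of Lemma~\ref{l:chain}]
Consider only sets with $\rho(S)<\infty$. Call $\bl$ generic if distinct sets give
distinct points $(|S|,\sigma(S))$, and no three sets of different sizes give
collinear points. Each failure is a nontrivial affine equation in $\bl$, because no
vertex of the cube is a convex combination of other vertices. So generic vectors are
dense.

Let $\bl$ be generic, and let $A,B$ give consecutive vertices of $\Gamma$, joined by
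a segment of slope $s$. Then $D_\rho(\bl-s\one)=\{A,B\}$, so the smaller set is
contained in the larger. This gives the chain.

A general $\bl$ is a limit of generic vectors that all have the same chain. In the
limit, the polygonal line through the points of this chain is convex and lies on or
below all the points. It is therefore $\Gamma$. Delete from the chain the sets at
which the slope does not change.
\end{proof}

\begin{proof}[Proof that (d) implies (a)]
Define $\bT$ by \eqref{e:T}, and number the samples so that $T_1\le\dots\le T_n$. For
$k\le|S_p|$, the height of $\Gamma$ at $k$ is $T_1+\dots+T_k$. Sets larger than $S_p$
have $\sigma=\infty$. Hence
\[
\sigma(S)\ge T_1+\dots+T_{|S|}\quad\text{for all }S,
\]
with equality for $S=S_0,\dots,S_p$. Apply this to the level sets of $\bv$ and
integrate. With $\bv^\downarrow$ the nonincreasing rearrangement of $\bv$, we get
\begin{equation}\label{e:sorted}
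\langle\bv,\bl\rangle+C(\bv)=\int_0^1\sigma(\{i:v_i>t\})\,dt
\ge\langle\bv^\downarrow,\bT\rangle .
\end{equation}
Since $R(\bv)=R(\bv^\downarrow)$, it follows that $F_R^C(\bl)\ge F_R(\bT)$.

Conversely, let $\bu\in[0,1]^n$ have $\langle\bu,\bT\rangle<\infty$, so that $\bu$
vanishes outside $S_p$. Form $\bv$ by averaging $\bu^\downarrow$ over each block
$S_j\setminus S_{j-1}$. The rearrangement inequality gives
$\langle\bv,\bT\rangle\le\langle\bu,\bT\rangle$. As $\bv$ is an average of
permutations of $\bu$, we also have $R(\bv)\le R(\bu)$. Now $\bv=\bv^\downarrow$, and
all its level sets belong to the chain, so \eqref{e:sorted} is an equality. Thus
\[
\langle\bv,\bl\rangle+C(\bv)+R(\bv)=\langle\bv,\bT\rangle+R(\bv)
\le\langle\bu,\bT\rangle+R(\bu).
\]
This proves $F_R^C(\bl)\le F_R(\bT)$. If $\bu$ is optimal for $F_R(\bT)$, then $\bv$
is optimal for both problems. If the common value is $\infty$, every vector is
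optimal.
\end{proof}

Statements (b) and (c) follow from (a) and Property~\ref{p:layer}, with $\kappa=0$.

\section{Proof of necessity}\label{a:nec}

The first lemma shows that (d) holds as soon as $\Phi_\lambda$ is a mixture of hard
latent objectives. We then obtain such a mixture from (c) and from (b).

\begin{lemma}\label{l:mixture}
Let $C':[0,1]^n\to(-\infty,\infty]$ be lsc and not identically $\infty$, and put
\[
H'_s(\bl)=\min_{\bu\in[0,1]^n}\Big\{\langle\bu,\bl\rangle+s\sum_i(1-u_i)+C'(\bu)\Big\}.
\]
Suppose that
\begin{equation}\label{e:mixture}
\Phi_\lambda(\bl)=\int_0^1H'_{\lambda\phi(t)}(\bl)\,dt
\qquad\text{for all }\bl\in(0,\infty)^n,\ \lambda>0 .
\end{equation}
Then $\rho(S)=C'(\one_S)$ is nested and $C=\hat\rho$.
\end{lemma}

\begin{proof}
Both sides of \eqref{e:mixture} are Lipschitz in $\bl$, so it holds on
$[0,\infty)^n$. By Property~\ref{p:limit} and monotone convergence it holds on
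$[0,\infty]^n$.

Fix $\bx\in[0,1]^n$. Put $y_i=\phi(x_i)$ if $0<x_i<1$, $y_i=0$ if $x_i=1$, and
$y_i=\infty$ if $x_i=0$. Then $w(\by)=\bx$. Take $\bl=\lambda\by$ in
\eqref{e:mixture}, and subtract the finite number
$\lambda\sum_iF_1(y_i)=\lambda\int_0^1\sum_i\min\{y_i,\phi(t)\}\,dt$. This gives
\begin{multline*}
\min_{\bv}\Big\{C(\bv)+\lambda\sum_i\big[y_iv_i+r(v_i)-F_1(y_i)\big]\Big\}\\
=\int_0^1\min_{\bu}\Big\{C'(\bu)
+\lambda\sum_i\big[y_iu_i+\phi(t)(1-u_i)-\min\{y_i,\phi(t)\}\big]\Big\}\,dt .
\end{multline*}
All the square brackets are nonnegative and lsc. The one on the left vanishes exactly
at $v_i=x_i$. The one on the right vanishes exactly at $u_i=1$ if $x_i>t$, and exactly
at $u_i=0$ if $x_i<t$. Let $\lambda\to\infty$. Since $C'$ is bounded below,
Property~\ref{p:limit} and monotone convergence give
\[
C(\bx)=\int_0^1\rho(\{i:x_i>t\})\,dt .
\]
In particular $\rho(\emptyset)=C(\zero)=0$, and $C=\hat\rho$.

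Now let $D_\rho(\bc)=\{A,B\}$ with $|A|<|B|$. For all small $\delta>0$,
\[
D_\rho(\bc+\delta\one)=\{A\},\qquad D_\rho(\bc-\delta\one)=\{B\}.
\]
Choose a continuity point $t_0$ of $\phi$, and take $\lambda$ so large that
$\bl=\bc+\lambda\phi(t_0)\one$ is positive. Let $L_t$ be the level sets of an optimal
vector for $\Phi_\lambda(\bl)$. Since $C=\hat\rho$,
\[
\Phi_\lambda(\bl)=\int_0^1\big[\bl(L_t)+\rho(L_t)+\lambda\phi(t)(n-|L_t|)\big]\,dt .
\]
With any set in place of $L_t$, the integrand is at least
$H'_{\lambda\phi(t)}(\bl)$. As $\Phi_\lambda(\bl)$ is finite, \eqref{e:mixture} forces
\[
L_t\in D_\rho\big(\bc+\lambda(\phi(t_0)-\phi(t))\one\big)\quad\text{for almost every }t.
\]
Because $\phi$ is strictly decreasing and continuous at $t_0$, we have $L_t=A$ for
some $t>t_0$ and $L_t=B$ for some $t<t_0$. Level sets decrease in $t$, so
$A\subset B$.
\end{proof}

Under (c), Property~\ref{p:layer} gives \eqref{e:mixture} with $C'=C$. So (c) implies
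(d). Under (b) no hard objective is given, and we construct one by deconvolution.

\begin{lemma}\label{l:deconv}
Let $g(s)=ms+b(s)$, where $m\in\R$ and $b$ is left-continuous and of bounded
variation on $(0,\infty)$. If $\int_0^1g(\lambda\phi(t))\,dt=0$ for all $\lambda>0$,
then $g=0$.
\end{lemma}

\begin{proof}
Divide by $\lambda$ and let $\lambda\to\infty$. This gives $m\,r(0)=0$, so $m=0$. The
distributional derivative of $x\mapsto b(e^x)$ is a finite signed measure $\nu$.
Differentiate the identity $\int_0^1b(e^{x+\log\phi(t)})\,dt=0$ and take Fourier
transforms. We obtain
\[
\hat\nu(\xi)\,M(\mathrm i\xi)=0\quad(\xi\in\R),\qquad
\text{where } M(z)=\int_0^1\phi(t)^z\,dt .
\]
Since $\phi$ is integrable, $M$ is continuous on $0\le\operatorname{Re}z\le1$ and
holomorphic inside. If $M$ vanished on a segment of the imaginary axis, Schwarz
reflection and the identity theorem would give $M\equiv0$, whereas $M(0)=1$. Hence
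the continuous function $\hat\nu$ vanishes on a dense set, and $\nu=0$. By left
continuity $b$ is constant, and the hypothesis makes this constant zero.
\end{proof}

\begin{proof}[Proof that (b) implies (d)]
For each $\bl\in(0,\infty)^n$ fix a vector $\bT(\bl)$ as in (b). No regularity of
this choice is assumed. Replacing negative entries by $0$ does not change the
weights, so we take $\bT(\bl)\in[0,\infty]^n$.

\emph{Step 1: the values.} Fix $\bl$. The functions
$\lambda\mapsto\Phi_\lambda(\bl)$ and $\lambda\mapsto\sum_iF_\lambda(T_i(\bl))$ are
finite and concave on $(0,\infty)$. Both minima are attained at
$w(\bT(\bl)/\lambda)$, so both functions have the supergradient
$\sum_ir(w(T_i(\bl)/\lambda))$ at every $\lambda$. They therefore differ by a constant
$\kappa(\bl)$. By Property~\ref{p:layer},
\begin{equation}\label{e:G}
\Phi_\lambda(\bl)=\int_0^1G(\bl,\lambda\phi(t))\,dt,\qquad
G(\bl,s):=\kappa(\bl)+\sum_i\min\{T_i(\bl),s\}.
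\end{equation}
It remains to show that $G$ is a hard latent objective.

\emph{Step 2: one loss at a time.} Fix $i$ and put $\bl^\theta=\bl+\theta\be_i$. The
concave function $\theta\mapsto\Phi_\lambda(\bl^\theta)$ has the supergradient
$w(T_i(\bl^\theta)/\lambda)$. So this quantity is nonincreasing in $\theta$, for
every $\lambda$.

If $0<a<a'<\infty$, then $w(a/\lambda)>w(a'/\lambda)$ for some $\lambda$. Otherwise
the monotone function $w$ would be invariant under scaling by $a'/a$, hence constant
on $(0,\infty)$. By monotonicity of $w$ the same holds for $0\le a<a'\le\infty$. It
follows that $T_i(\bl^\theta)$ is nondecreasing in $\theta$.

Write $[\,\cdot\,]$ for the truth value, $0$ or $1$, of a statement. For $\theta>0$,
Fubini's theorem gives
\[
\Phi_\lambda(\bl^\theta)-\Phi_\lambda(\bl)
=\int_0^\theta w(T_i(\bl^\eta)/\lambda)\,d\eta
=\int_0^1\!\int_0^\theta[T_i(\bl^\eta)<\lambda\phi(t)]\,d\eta\,dt .
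\]
We claim that
\begin{equation}\label{e:slope}
G(\bl^\theta,s)-G(\bl,s)=\int_0^\theta[T_i(\bl^\eta)<s]\,d\eta
\qquad\text{for all }s>0 .
\end{equation}
As a function of $s$, the left side is continuous and has finitely many linear
pieces. The right side is bounded, nondecreasing and left-continuous. By \eqref{e:G}
and the preceding display, their difference satisfies the hypotheses of
Lemma~\ref{l:deconv}. This proves \eqref{e:slope}.

Thus $G$ is concave in each single $l_i$, with slopes in $\{0,1\}$, and
$[T_i(\bl)<s]$ is a supergradient in that variable.

\emph{Step 3: translation.} By its definition, $G$ is concave in $s$, with left
derivative $n-\sum_i[T_i(\bl)<s]$. Together with Step 2, this shows that $G$ is
Lipschitz on $(0,\infty)^{n+1}$ and that
\[
\frac{\partial G}{\partial s}+\sum_i\frac{\partial G}{\partial l_i}=n
\]
wherever $G$ is differentiable. Integrate along almost every line of direction
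$(\one,1)$ and use continuity. This gives $G(\bl+a\one,s+a)=G(\bl,s)+na$ for all
$a\ge0$. So for $\bc\in\R^n$ the number $h(\bc)=G(\bc+s\one,s)-ns$ is the same for
all $s>0$ that make $\bc+s\one$ positive, and
\[
G(\bl,s)=ns+h(\bl-s\one).
\]
In each single variable, $h$ is concave with slopes in $\{0,1\}$.

\emph{Step 4: the set function.} A concave function $p$ of one variable with slopes
in $\{0,1\}$ satisfies $p(x)=\min\{x+k+p(-k),\,p(k)\}$ on $[-k,k]$. Apply this to the
variables of $h$ in turn. For $\bc\in[-k,k]^n$ we get
\[
h(\bc)=\min_S\{\bc(S)+\rho_k(S)\},\qquad
\rho_k(S)=k|S|+h(k\one_{N\setminus S}-k\one_S).
\]
The slopes of $h$ lie in $[0,1]$, so $\rho_k(S)$ is nondecreasing in $k$. Let
$\rho(S)\in(-\infty,\infty]$ be its limit. Then $h(\bc)=\min_S\{\bc(S)+\rho(S)\}$ on
$\R^n$, and hence
\[
G(\bl,s)=\min_S\{\bl(S)+s(n-|S|)+\rho(S)\}.
\]
This is $H'_s(\bl)$ for the lsc function $C'$ equal to $\rho(S)$ at $\one_S$ and to
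$\infty$ off $\{0,1\}^n$. Since $h$ is finite, $C'$ is not identically $\infty$. Now
\eqref{e:G} is \eqref{e:mixture}, and Lemma~\ref{l:mixture} gives (d).
\end{proof}

\section{Proof of Theorem~\ref{t:age}}\label{a:age}

Let $K$ be a symmetric positive semidefinite matrix and $E$ a nonnegative diagonal
matrix. The eigenvalues of $KE$ are nonnegative, so $K_E=(I+KE)^{-1}K$ is defined and
is continuous in $K$. It equals $K^{1/2}(I+K^{1/2}EK^{1/2})^{-1}K^{1/2}$, so it is
again symmetric and positive semidefinite. Direct multiplication gives
$(K_E)_{E'}=K_{E+E'}$.

\begin{lemma}\label{l:matrix}
Let $K$ be symmetric positive semidefinite of size $k$, and let $W$ be diagonal with
positive diagonal entries. Suppose that $K_EW\ba\succeq\zero$ for all nonnegative
diagonal $E$ and all $a_1\ge\dots\ge a_k\ge0$. Then every entry of $K$ is
nonnegative.
\end{lemma}

\begin{proof}
We use induction on $k$; the case $k=1$ is clear. Taking $E=0$ and $\ba=\be_1$ shows
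that the first column $\bq$ of $K$ is nonnegative. As $t\to\infty$,
\[
K_{t\be_1\be_1^\top}=K-\frac{t}{1+tK_{11}}\,\bq\bq^\top
\ \longrightarrow\ K':=K-\frac{\bq\bq^\top}{K_{11}} .
\]
If $K_{11}=0$, then $\bq=\zero$ and we read $K'=K$. The matrix $K'$ is positive
semidefinite, and its first row and column vanish. By the composition rule and
continuity, $K'$ satisfies the hypothesis. So does its lower right block, with the
lower right block of $W$. By induction the entries of $K'$ are nonnegative. Those of
$K-K'$ are nonnegative as well.
\end{proof}

\begin{proof}[Proof that (ii) implies (i)]
This is Topkis's argument. Let $\lambda\le\lambda'$ and $\bl\succeq\bl'$. Let $Q,Q'$
be the corresponding objectives in the weights, with minimizers $\bv,\bv'$. Then $Q$
is submodular, and $Q'$ is $Q$ plus a finite nonincreasing function. Hence
$Q(\bv\wedge\bv')+Q'(\bv\vee\bv')\le Q(\bv)+Q'(\bv')$. Uniqueness of the minimizers
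gives $\bv'\succeq\bv$. This also proves the assertion about the losses.
\end{proof}

\begin{proof}[Proof that (i) implies (ii)]
Extend $C$ by $\infty$ outside the cube, and let $P=P_1$ be its proximal map. For
almost every $\bz$, the map $P$ is differentiable at $\bz$, its Jacobian $J$ is
symmetric positive semidefinite, and rows $i$ and $j$ of $J$ agree whenever
coordinates $i$ and $j$ of $P(\bz)$ agree. The last statement holds because the
difference of two coordinates of $P$ is Lipschitz. Fix such a $\bz$. We show that the
entries of $J$ are nonnegative.

Let $\xi_1<\dots<\xi_k$ be the distinct coordinates of $\bx=P(\bz)$. Let $U$ be the
$n\times k$ matrix with $U_{ij}=1$ if $x_i=\xi_j$ and $U_{ij}=0$ otherwise. Put
$W=U^\top U$, which is diagonal. Then $J=UKU^\top$ for a principal submatrix $K$ of
$J$.

Take $a_1>\dots>a_k>\|\bz-\bx\|_\infty$ and a nonnegative diagonal matrix $E$. There
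is a positive function $\phi\in C^1[0,1]$ with $\phi'<0$ on $[0,1]$ and
\[
\phi(\xi_j)=a_j,\qquad \phi'(\xi_j)=-1-E_{jj}/W_{jj}\qquad(j=1,\dots,k).
\]
Indeed, a positive continuous function $-\phi'$ can be given any positive values at
the $\xi_j$ and any positive integrals over the intervals they cut out. Use the soft
regularizer defined by $\phi$, and the positive losses $\bl=\phi(\bx)-(\bz-\bx)$. The
optimal vector $\bv=\bv(\lambda)$ is characterized by
$\lambda\phi(\bv)-\bl\in\partial C(\bv)$, that is,
\begin{equation}\label{e:fixed}
\bv=P\big(\bv+\lambda\phi(\bv)-\bl\big).
\end{equation}
Hence $\bv(1)=\bx$, and the argument of $P$ at $\lambda=1$ is $\bz$. With
$\mu=\min|\phi'|>0$, monotonicity of $\partial C$ gives
\[
\mu\|\bv-\bx\|^2\le\langle\phi(\bx)-\phi(\bv),\bv-\bx\rangle
\le(\lambda-1)\langle\phi(\bv),\bv-\bx\rangle .
\]
So $(\bv(\lambda)-\bx)/(\lambda-1)$ stays bounded as $\lambda\downarrow1$. Let $\by$
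be a limit point. By (i), $\by\succeq\zero$. By \eqref{e:fixed} and differentiability
of $P$ at $\bz$,
\[
\by=J\big(\by+\operatorname{diag}(\phi'(\bx))\,\by+U\ba\big).
\]
Thus $\by=U\bu$ for some $\bu\succeq\zero$, and the equation becomes
$\bu=K(W\ba-E\bu)$. Therefore $K_EW\ba=\bu\succeq\zero$. By scaling and continuity
this holds for all $a_1\ge\dots\ge a_k\ge0$. Lemma~\ref{l:matrix} shows that $K$, and
hence $J$, has nonnegative entries.

The Lipschitz map $P$ has an entrywise nonnegative Jacobian almost everywhere, so it
preserves the order $\succeq$. Rescaling $\bl$ and $\lambda$ shows that $\gamma C$
satisfies (i) for every $\gamma>0$. So every $P_\gamma$ preserves order. By
Property~\ref{p:prox}, $\partial C_\gamma/\partial z_i$ is nonincreasing in $z_j$ for
all $j\ne i$, which makes $C_\gamma$ submodular. Letting $\gamma\downarrow0$ shows
that $C$ is submodular.
\end{proof}

\end{document}
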